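# On Making Any Gaussian Mean Estimator Robust: The Exact Tradeoff among Outliers, Adversarial Influence and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an arbitrary estimator can be protected against both outliers and adversarial perturbations while keeping its risk function. The model is $\mathcal N(\theta,\sigma^2I_d)$ with known $\sigma$ and squared error loss. An attacker sees all $N$ samples, replaces a fraction $\epsilon\le\alpha$ of them, and then perturbs every sample under an $\ell_2$ budget. Take any reference estimator that uses $\beta N$ clean samples, and any $L>0$ with
$$\sqrt\beta+1/L<\sqrt{1-2\alpha}.$$
We prove that some estimator has adversarial influence function (AIF) at most $L$ at every dataset and matches the reference at every $\theta$. Its risk under outliers is at most an explicit multiple of the reference risk plus $O(\sigma^2(\epsilon^2+1/N))$. The constants depend only on $\alpha,\beta,L$, and the multiple tends to one as $\alpha\to0$ for fixed $\beta$. In the worst case over dimensions and reference estimators, the boundary of this region is exact, both for AIF and for attacks of non-vanishing size. The multiple on clean data can also be made arbitrarily close to one. This costs nothing in AIF when $\alpha\ge1/4$, and at most a factor $\sqrt2$ otherwise. A version with a larger multiple holds for unknown sub-Gaussian noise. These are existence results, with no claim of computational efficiency.

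## I. Introduction

A dataset can be damaged by replacing some of its points or by slightly moving all of them. Classical robust statistics deals with the first possibility [3]. To study the second, Lai and Bayraktar [1] introduced the adversarial influence function (AIF), the rate at which a norm-bounded perturbation of the whole sample can move an estimate. For scalar $M$-estimators they found that a small AIF conflicts with resistance to outliers. They also showed that the $\alpha$-trimmed mean has AIF $(1-2\alpha)^{-1/2}$ under an $\ell_2$ budget. They closed by asking how AIF relates to corruptions that do not vanish.

In high dimensions a third quantity enters this conflict. A good estimator owes most of its accuracy to sparsity, a shape constraint, a prior, or some other structure. Robust versions of such estimators are usually built one structure at a time, and their risk is usually known only up to constants. We ask whether every estimator has a robust version, and what that version must cost.

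We answer this question for the isotropic Gaussian location model with known variance. Let a reference estimator use $n=\beta N$ clean samples and have mean squared error $r^2(\theta)$. Nothing else is assumed about it. We receive $N$ samples, of which at most $k=\alpha N$ are outliers. For $n<N-2k$, put
$$L^*=\frac1{\sqrt{1-2\alpha}-\sqrt\beta}. \tag{1}$$
Our results are as follows.

* For every $L>L^*$, some estimator has AIF at most $L$ at all datasets and, for every $\theta$ and every outlier fraction $\epsilon\le\alpha$, has mean squared error at most
$$(1+4\alpha\sqrt\beta L^*)\,r^2(\theta)+O_{\alpha,\beta,L}\big(\sigma^2(\epsilon^2+1/N)\big).$$
A further perturbation of size $\eta$ adds at most $L\eta$ to the root of this error (Theorem 2).
* The constant $L^*$ is optimal. For a suitable reference in high dimension, no smaller coefficient of $\eta$ is possible, even if discontinuous estimators and an arbitrary constant factor in the risk are allowed. If $n>N-2k$, the reference cannot in general be matched even at $\eta=0$ (Theorem 3). In this sense each outlier costs two clean samples.
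* The multiplier of $r^2(\theta)$ can be replaced by $1+\delta+C\epsilon$, for any $\delta>0$ and a dimension-free $C$. This holds for every $L>L^*$ if $\alpha\ge1/4$, and for every $L>\sqrt{2-4\alpha}\,L^*$ otherwise (Theorem 4).
* A similar bound, with a larger multiplier, holds uniformly over all noise laws dominated by the Gaussian in the convex order (Theorem 5).

At $\beta=0$, formula (1) is the AIF of the trimmed mean computed in [1]. The term $\sqrt\beta$ is the price of retaining the accuracy of an arbitrary estimator.

The closest results on structured means are those of Prasadan and Neykov [5] and Peng and Neykov [6]. They determine the minimax rate under outliers, up to constants, over star-shaped sets. Our upper bound applies to every parameter set, and it transfers the whole risk function, including adaptive and Bayes guarantees. It also controls the leading constant and the AIF. Those papers give entropy formulas for the rate, and [5] allows unknown $\sigma$ on bounded sets; we do neither. Passeggeri and Reid [7] give a general asymptotic robustification of asymptotically normal estimators. Chen et al. [8] approach private Bayesian estimation through robust recovery of the empirical mean.

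Wasserstein perturbations, alone or together with outliers, are studied in [9]–[12]. These works bound the error at a given attack size. The AIF of multivariate $M$-estimators is computed in [2], and tradeoffs between accuracy and other notions of stability appear in [13]–[16].

Several ingredients of our proofs are borrowed. Comparing pairs of candidates by robust tests goes back to Le Cam and Birgé; see [17], and [18], [29] for trimmed means and min–max criteria. The representation of a posterior mean by a penalty is due to Gribonval [19]. Adding a quadratic to that penalty is Moreau–Yosida regularization [20]. We use Kirszbraun's theorem [21] after a change of variables in the style of Minty [22]. That theorem was used to construct stable decoders in [23]. Our Gaussian comparison is a variant of the Chevet–Gordon inequalities [24]. The passage from priors to risk functions follows Wald's complete class argument [25].

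Section II sets up the problem and Section III collects background. Section IV constructs the estimator and bounds its error on a fixed dataset. Section V establishes the tradeoff, and Section VI treats non-Gaussian noise. Examples and conclusions are in Sections VII and VIII. The longer proofs are in the appendices.

## II. Model

A dataset is a matrix $\mathbf x\in\mathbb R^{N\times d}$ with rows $x_i$. We write $\bar x$ for its mean row, $\tilde{\mathbf x}$ for the centered matrix, and $|\cdot|$ for the Euclidean norm. Set
$$\|\mathbf x\|^2=\frac1N\sum_{i=1}^N|x_i|^2=|\bar x|^2+\|\tilde{\mathbf x}\|^2 .$$
The clean dataset $\mathbf X$ has rows $\theta+\sigma Z_i$, where the matrix $\mathbf Z$ has independent standard normal entries.

Let $\mathcal C_j(\mathbf x)$ be the set of datasets that differ from $\mathbf x$ in at most $j$ rows. For an estimator $T:\mathbb R^{N\times d}\to\mathbb R^d$, define
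$$R^2(T,\theta,j,\eta)=\mathbb E\sup_{\mathbf x\in\mathcal C_j(\mathbf X),\ \|\Delta\|\le\eta}|T(\mathbf x+\Delta)-\theta|^2 .$$
We use outer expectation if necessary. For continuous $T$, the supremum is lower semicontinuous and hence measurable.

Following [1], with $p=2$ in the notation there, let
$$\mathrm{AIF}(T,\mathbf x)=\limsup_{\eta\downarrow0}\ \sup_{\|\Delta\|\le\eta}\frac{|T(\mathbf x+\Delta)-T(\mathbf x)|}{\eta},\qquad \mathrm{AIF}^*(T)=\sup_{\mathbf x}\mathrm{AIF}(T,\mathbf x).$$
The mean value inequality along segments shows that $\mathrm{AIF}^*(T)$ is the Lipschitz constant of $T$ for $\|\cdot\|$. Therefore
$$R(T,\theta,j,\eta)\le R(T,\theta,j,0)+\mathrm{AIF}^*(T)\,\eta\qquad\text{for all }\eta\ge0, \tag{2}$$
and we state upper bounds only for $\eta=0$.

A *reference estimator* is any estimator $S$, possibly randomized, based on $n$ clean samples, where $1\le n\le N$. Its risk is $r^2(\theta)=\mathbb E|S-\theta|^2\in[0,\infty]$. Throughout, $1\le k<N/2$, $0\le j\le k$, and
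$$M=N-2k,\quad \alpha=\frac kN,\quad\epsilon=\frac jN,\quad\beta=\frac nN,\quad\rho=\sqrt{\frac nM},\quad\kappa^2=\frac1M-\frac1N=\frac{2\alpha}M .$$
For $n<M$ we have $1/L^*=(1-\rho)\sqrt{1-2\alpha}$. Our estimators depend on $k$, but not on $j$ or $\eta$. Rescaling the data and the estimate together preserves AIF, so we take $\sigma=1$ in Section III and in all proofs.

## III. Background

We use two standard facts about an $a$-Lipschitz function $f$ of a standard Gaussian vector [26]. The Poincaré inequality gives $\operatorname{Var}f\le\mathbb E|\nabla f|^2\le a^2$. Concentration gives $\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/(2a^2)}$.

### A. Trimmed Means

For $a\in\mathbb R^N$ with order statistics $a_{(1)}\le\dots\le a_{(N)}$, put
$$\tau(a)=\frac1M\sum_{i=k+1}^{N-k}a_{(i)},\qquad \psi_j(a)=\frac1M\sum_{i=k+j+1}^{N-k+j}a_{(i)}-\bar a .$$
The trimmed mean $\tau(a)=\bar a+\psi_0(a)$ is odd and $M^{-1/2}$-Lipschitz. Define
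$$b_j=\min\left\{\frac{2\epsilon}{1-2\alpha}\sqrt{2\log\frac1\alpha},\ \sqrt{2\log\frac1{1-2\alpha}}\right\}.$$

**Lemma 1.**

1. The function $\psi_j$ is $\kappa$-Lipschitz, positively homogeneous, and unchanged when a constant is added to all entries.
2. If $a'$ and $a$ differ in at most $j$ entries, then $\tau(a')\le\bar a+\psi_j(a)$.
3. If $V\sim\mathcal N(0,I_N)$, then $\mathbb E\psi_j(V)^2\le b_j^2+\kappa^2$.

*Proof.* See Appendix A. ∎

### B. Bayes Estimators

Let $\pi$ be a finitely supported prior, and let $\mathcal K$ be the convex hull of its support. The mean of $n$ clean samples is sufficient and has the form $Y=\theta+\xi$, with $\xi\sim\mathcal N(0,I/n)$. The posterior mean is $m(Y)$, where
$$m=\nabla g,\qquad g(y)=\frac1n\log\sum_t\pi(t)\,e^{n\langle y,t\rangle-n|t|^2/2}.$$
The convex function $g$ differs from the support function of $\mathcal K$ by a bounded amount. Its conjugate $h=g^*$ is therefore bounded on $\mathcal K$ and infinite elsewhere, and
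$$g(y)=\sup_{t\in\mathcal K}\{\langle y,t\rangle-h(t)\}=\langle y,m(y)\rangle-h(m(y)). \tag{3}$$

For fixed $\theta$, define
$$B(\theta)=\mathbb E|m(Y)-\theta|^2,\qquad D(\theta)=\mathbb E\langle\xi,m(Y)\rangle .$$
Monotonicity of $m$ gives $D(\theta)\ge0$. When $\theta\sim\pi$, conditioning on $Y$ gives $\mathbb E\langle Y,m(Y)\rangle=\mathbb E\langle Y,\theta\rangle=\mathbb E|\theta|^2$ and $\mathbb E\langle\theta,m(Y)\rangle=\mathbb E|m(Y)|^2$. Their difference is the Bayes risk. Hence, for every reference estimator,
$$\mathbb E_\pi D=\mathbb E_\pi B\le\mathbb E_\pi r^2. \tag{4}$$

### C. Lipschitz Extension

Kirszbraun's theorem [21] states that a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space. We need a version with slack.

**Lemma 2.** Let $E$ be a Euclidean space. Suppose a family of triples $(a_\iota,t_\iota,\delta_\iota)\in E\times\mathbb R^d\times[0,\infty)$, $\iota\in\mathcal I$, satisfies
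$$|t_\iota-t_{\iota'}|^2\le\|a_\iota-a_{\iota'}\|_E^2+\delta_\iota^2+\delta_{\iota'}^2\quad\text{for all }\iota,\iota'.$$
Then there is a 1-Lipschitz map $U:E\to\mathbb R^d$ with $|U(a)-t_\iota|^2\le\|a-a_\iota\|_E^2+\delta_\iota^2$ for all $a$ and $\iota$.

*Proof.* Let $(e_\iota)$ be the standard basis of $\ell_2(\mathcal I)$. The map $(a_\iota,\delta_\iota e_\iota)\mapsto t_\iota$ is well defined and 1-Lipschitz. Extend it to $E\oplus\ell_2(\mathcal I)$ and restrict the extension to $E\oplus\{0\}$. ∎

## IV. The Fixed Sample Case

We compare two candidates $t$ and $t+v$ by the trimmed mean $\tau(\mathbf xv)$, corrected by a penalty. Since $\tau$ is nonlinear, there need not be a candidate that wins every comparison. We therefore record each candidate's largest losing margin and use it as the slack in Lemma 2. This gives a deterministic oracle inequality.

**Theorem 1.** Let $n<M$ and $0<\gamma<1$. Let $h$ be a bounded function on a nonempty bounded set $\mathcal K\subset\mathbb R^d$. There is an estimator $T$ with
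$$\mathrm{AIF}^*(T)\le L^*/\sqrt{1-\gamma}$$
and the following property. For every $\theta\in\mathbb R^d$, $\mathbf z\in\mathbb R^{N\times d}$, $t\in\mathcal K$, $j\le k$ and $\mathbf x'\in\mathcal C_j(\mathbf 1\theta^\top+\mathbf z)$,
$$|T(\mathbf x')-\theta|^2\le|t-\theta|^2+\frac2{1-\rho}\Lambda_j(\mathbf z,\theta,t), \tag{5}$$
where
$$\Lambda_j(\mathbf z,\theta,t)=\sup_{v\in\mathcal K-t}\Big\{\psi_j(\mathbf zv)-\frac{\gamma(1-\rho)}4|v|^2+\langle\rho\theta+\bar z,v\rangle-\rho h(t+v)+\rho h(t)\Big\}.$$

*Proof.* See Appendix B. ∎

The right side of (5) does not involve the positions or values of the outliers. The point $t$ appears only in the analysis, so it may depend on $\theta$ and $\mathbf z$.

## V. Population Case

### A. Matching an Arbitrary Estimator

Two lemmas turn (5) into a risk bound. The first replaces the nonlinear process $\psi_j(\mathbf Zv)$ by a linear one without losing a constant.

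**Lemma 3.** Let $\psi:\mathbb R^N\to\mathbb R$ be $\kappa$-Lipschitz and positively homogeneous. Let $P$ be a real function, bounded below, on a nonempty bounded set $\mathcal V\subset\mathbb R^d$. For $W\sim\mathcal N(0,I_d)$ and $\nu>0$,
$$\mathbb E\sup_{v\in\mathcal V}\{\psi(\mathbf Zv)-\nu|v|^2-P(v)\}\le\mathbb E\sup_{v\in\mathcal V}\{\kappa\langle W,v\rangle-P(v)\}+\frac{\mathbb E\psi(V)^2}{4\nu},$$
where $V\sim\mathcal N(0,I_N)$.

The second reduces the problem to finite priors. A *scenario* $\omega$ consists of a parameter $\theta$, a number $j$, and a law for the noise matrix with finite second moment. Let $f_\omega(T)$ be $R^2(T,\theta,j,0)$ computed under that law.

**Lemma 4.** Fix $L<\infty$, a family of scenarios, and numbers $c_\omega\in[0,\infty]$. Suppose that for every finite set of scenarios with $c_\omega<\infty$, and all positive weights $q_\omega$, some $L$-Lipschitz $T$ satisfies $\sum q_\omega f_\omega(T)\le\sum q_\omega c_\omega$. Then a single $L$-Lipschitz $T$ satisfies $f_\omega(T)\le c_\omega$ for all $\omega$.

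Both lemmas are proved in Appendix A. We can now state the main result.

**Theorem 2.** Let $n<N-2k$, $L>L^*$ and $\gamma=1-(L^*/L)^2$. For every dimension $d$ and every reference estimator, there is an estimator $T$ with $\mathrm{AIF}^*(T)\le L$ such that, for all $\theta\in\mathbb R^d$ and $j\le k$,
$$R^2(T,\theta,j,0)\le\Big(1+\frac{4\alpha\rho}{1-\rho}\Big)r^2(\theta)+\frac{2\sigma^2}{\gamma(1-\rho)^2}\Big(b_j^2+\frac{2\alpha}M\Big). \tag{6}$$

*Proof.* See Appendix C. ∎

Note that $\rho/(1-\rho)=\sqrt\beta L^*$. For fixed $\alpha,\beta,L$, the second term in (6) is $O(\sigma^2(\epsilon^2+1/N))$. The order $\sigma^2\epsilon^2$ is unavoidable already for an unconstrained scalar mean [4], [5].

Lemma 3 explains the role of $N-2k$. The sample mean has noise variance $1/N$, and trimming acts at worst like independent noise of variance $\kappa^2$. The two add up to $1/(N-2k)$.

### B. Optimality of the Tradeoff

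The converse assumes only the guarantee for non-vanishing attacks that would follow from (2).

**Theorem 3.** There is a universal sequence $\zeta_\ell\to0$ with the following property. For each $\ell\ge2$ there is a reference estimator in dimension $d=N\ell$ for which the statements below hold.

1. Let $n\le N-2k$ and $C,L\ge0$. If a measurable estimator $T$ satisfies
$$R(T,\theta,k,\eta)\le C\,(r(\theta)+\sigma)+L\eta\quad\text{for all }\theta\text{ and all }\eta\ge0, \tag{7}$$
then
$$L\big(\sqrt{1-2\alpha}-\sqrt\beta+\zeta_\ell\big)\ge1-(1+C)\zeta_\ell .$$
2. Let $n>N-2k$. If $\ell$ is large enough in terms of $C$ and $M/n$, no measurable estimator satisfies $R(T,\theta,k,0)\le C(r(\theta)+\sigma)$ for all $\theta$.

*Proof.* See Appendix D. ∎

Call $L$ *achievable* for $(N,n,k)$ if there is a constant $C$ such that, for every dimension and every reference estimator, some $T$ has $\mathrm{AIF}^*(T)\le L$ and $R(T,\theta,k,0)\le C(r(\theta)+\sigma)$ for all $\theta$.

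**Corollary 1.** If $n<N-2k$, the infimum of the achievable values is
$$L^*=\frac{\sqrt N}{\sqrt{N-2k}-\sqrt n}.$$
If $n\ge N-2k$, no finite value is achievable. Both statements remain true if the two requirements on $T$ are replaced by (7).

*Proof.* Combine Theorem 2, inequality (2), and Theorem 3 with $\ell\to\infty$. ∎

In this worst-case sense, infinitesimal and non-vanishing attacks lead to the same tradeoff.

### C. Paying Only for the Outliers That Occur

The multiplier in (6) depends on the design level $\alpha$, even when the data are clean. It can be made to depend on the actual fraction $\epsilon$ instead.

**Theorem 4.** Let $n<N-2k$, $\delta>0$, and
$$L>\max\{1,\sqrt{2-4\alpha}\}\,L^* .$$
There is a constant $C$, depending only on $\alpha,\beta,\delta,L$, such that the following holds. For every dimension and every reference estimator, some $T$ has $\mathrm{AIF}^*(T)\le L$ and, for all $\theta$ and $j\le k$,
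$$R^2(T,\theta,j,0)\le(1+\delta+C\epsilon)\,r^2(\theta)+C\sigma^2(\epsilon^2+1/N).$$

*Proof.* See Appendix E. ∎

For $\alpha\ge1/4$, the threshold on $L$ is optimal by Corollary 1.

## VI. Extension: Unknown Sub-Gaussian Noise

Call a random noise matrix $\mathbf Z'$ *$\sigma$-dominated* if $\mathbb Ef(\mathbf Z')\le\mathbb Ef(\sigma\mathbf Z)$ for every convex function $f$. Its rows need not be independent or identically distributed.

Van Handel [27, Theorem 1.1] proved the following. If a centered random vector satisfies $\mathbb P(|\langle v,Z'\rangle|>u)\le2e^{-u^2/2}$ for all unit vectors $v$ and all $u\ge0$, then it is dominated in the convex order by $\mathcal N(0,c^2I)$, for a universal constant $c$. Applying this one row at a time shows that independent centered sub-Gaussian rows are $\sigma$-dominated, with $\sigma$ equal to $c$ times their common sub-Gaussian parameter.

**Theorem 5.** Under the assumptions of Theorem 2, there is an estimator $T$ with $\mathrm{AIF}^*(T)\le L$ such that, for every $\theta$ and every $\sigma$-dominated noise law,
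$$R^2(T,\theta,k,0)\le\frac{1+\rho}{1-\rho}\,r^2(\theta)+\frac{2\sigma^2}{\gamma(1-\rho)^2}\Big(b_k^2+\frac{2\alpha}M\Big).$$
Here the clean data are $\mathbf 1\theta^\top+\mathbf Z'$, while $r^2(\theta)$ is still the reference risk under Gaussian noise.

*Proof.* See Appendix F. ∎

For small $\alpha$, the term $b_k^2$ has order $\alpha^2\log(1/\alpha)$. This order is necessary for unknown sub-Gaussian noise [5, Lemma 2.3].

## VII. Examples

**Example 1 (arbitrary constraints).** Let $\Theta\subset\mathbb R^d$ be any set, and suppose $M\ge4$. Assume that some estimator based on $n=\lfloor M/4\rfloor$ clean samples has risk at most $r_0^2$ on $\Theta$. Theorem 2 with $\gamma=1/2$ gives
$$\mathrm{AIF}^*(T)\le\sqrt{\frac8{1-2\alpha}},\qquad\sup_{\theta\in\Theta}R^2(T,\theta,j,0)\le3r_0^2+16\sigma^2\Big(b_j^2+\frac1M\Big).$$
No geometric condition on $\Theta$ is needed. As $\alpha\to1/2$, the term $b_j^2$ is at most $2\log(1/(1-2\alpha))$, which is the growth found in [6] for star-shaped sets.

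**Example 2 (sparse means).** The SLOPE estimator has risk at most $(2+o(1))\sigma^2s\log(d/s)/n$ on $s$-sparse vectors as $s/d\to0$, without knowing $s$ [28, Theorem 1.1]. Fix $\delta>0$. In Theorem 2, take $\beta$ close to one and then $\alpha$ small. As $N\to\infty$, we obtain estimators with bounded AIF and risk at most
$$(2+\delta+o(1))\,\sigma^2\frac{s\log(d/s)}N,$$
provided that $\epsilon\le\alpha$ and $\epsilon^2+\eta^2/\sigma^2=o(s\log(d/s)/N)$. They need no knowledge of $s$, $\epsilon$ or $\eta$. The constant 2 is the minimax constant for clean data.

**Example 3 (arbitrary priors).** Take as reference the posterior mean of any prior with finite second moment. Integrating (6) bounds the Bayes risk under outliers by $1+4\alpha\sqrt\beta L^*$ times the clean $n$-sample Bayes risk, plus the dimension-free term in (6).

The table gives some values of the constants.

| $\alpha$ | $\beta$ | $L^*$ | multiplier in (6) |
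|---|---|---|---|
| 0.01 | 0.50 | 3.54 | 1.10 |
| 0.05 | 0.25 | 2.23 | 1.22 |
| 0.25 | 0.25 | 4.83 | 3.41 |

In the last row, Theorem 4 lowers the multiplier on clean data to $1+\delta$ at the same AIF threshold.

## VIII. Conclusion

In the isotropic Gaussian location model with known variance, every estimator has a counterpart that resists both outliers and $\ell_2$ perturbations. The boundary for this universal property is $\sqrt\beta+1/L=\sqrt{1-2\alpha}$. A particular reference estimator may admit a smaller AIF.

Several questions remain. We have not shown that the multiplier in (6) is optimal, or that the extra factor in Theorem 4 is needed for $\alpha<1/4$. Our construction is specific to the $\ell_2$ budget. It also relies on extension and compactness arguments, and gives no efficient algorithm.

## Appendix A: Proofs of Lemmas 1, 3 and 4

**Proof of Lemma 1.** Sorting is 1-Lipschitz in the Euclidean norm. The function $\psi_j$ is a linear function of the sorted vector. Its coefficients sum to zero and have squared norm $1/M-1/N$. This proves part 1.

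Part 2 follows from $a'_{(i)}\le a_{(i+j)}$ for $i\le N-j$.

For part 3, let $A_l$ be the mean of the $l$ largest entries of $V$. For $u>0$, Jensen's inequality gives
$$e^{u\mathbb EA_l}\le\frac1l\sum_i\mathbb Ee^{uV_i}=\frac Nl\,e^{u^2/2}.$$
Hence $\mathbb EA_l\le\sqrt{2\log(N/l)}$. By symmetry $\mathbb E\psi_0(V)=0$, and
$$\psi_j(V)-\psi_0(V)=\frac1M\sum_{i=1}^j\big(V_{(N-k+i)}-V_{(k+i)}\big)\ge0 .$$
The terms $V_{(N-k+i)}$ sum to at most $jA_k$. Each $V_{(k+i)}$ is at least the mean of the $k$ smallest entries. Thus $0\le\mathbb E\psi_j(V)\le(2j/M)\mathbb EA_k$. Also $\psi_j(V)\le A_M-\bar V$. Together these give $0\le\mathbb E\psi_j(V)\le b_j$. The Poincaré inequality bounds the variance by $\kappa^2$. ∎

**Proof of Lemma 3.** Take $\mathbf Z,V,W$ independent. We claim that, for every $Q$ satisfying the assumptions on $P$,
$$\mathbb E\sup_v\{\psi(\mathbf Zv)-Q(v)\}\le\mathbb E\sup_v\{\psi(|v|V)+\kappa\langle W,v\rangle-Q(v)\}. \tag{8}$$
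The lemma follows by taking $Q=P+\nu|\cdot|^2$ and using $|v|\psi(V)-\nu|v|^2\le\psi(V)^2/(4\nu)$.

The graph of $Q$ is separable, so by monotone convergence it suffices to prove (8) for a finite set $\{v_a\}$. Homogeneity is not needed for (8). By mollification, we may therefore assume that $\psi$ is smooth, with bounded second derivatives and $|\nabla\psi|\le\kappa$.

Let $V_0$ be a further independent standard normal variable. Define Gaussian vectors with blocks in $\mathbb R^N\times\mathbb R$ by
$$G^1_a=(\mathbf Zv_a,\ \kappa|v_a|V_0),\qquad G^0_a=(|v_a|V,\ \kappa\langle W,v_a\rangle).$$
Put $c_{ab}=|v_a||v_b|-\langle v_a,v_b\rangle\ge0$. The $(a,b)$ block of $\operatorname{Cov}G^1-\operatorname{Cov}G^0$ is $c_{ab}\operatorname{diag}(-I_N,\kappa^2)$. It vanishes when $a=b$.

For $\lambda>0$, let
$$f(u)=\lambda^{-1}\log\sum_ae^{\lambda(u_a-Q(v_a))},\qquad\Psi\big((y_a,w_a)_a\big)=f\big((\psi(y_a)+w_a)_a\big).$$
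Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Psi\big(\sqrt s\,G^1+\sqrt{1-s}\,G^0\big)=\frac12\sum_{a\ne b}c_{ab}\,\mathbb E\Big[\partial_{ab}f\cdot\big(\kappa^2-\langle\nabla\psi(y_a),\nabla\psi(y_b)\rangle\big)\Big],$$
with all derivatives evaluated at the interpolated vector. Second derivatives of $\psi$ occur only in diagonal blocks, so they do not contribute. The right side is nonpositive because $\partial_{ab}f\le0$ for $a\ne b$.

Thus $\mathbb E\Psi(G^1)\le\mathbb E\Psi(G^0)$. Let $\lambda\to\infty$ and remove $V_0$ from the left side by Jensen's inequality. This proves (8). ∎

**Proof of Lemma 4.** Give the convex set of $L$-Lipschitz estimators the metrizable topology of locally uniform convergence. Each $f_\omega$ is convex, and it is lower semicontinuous by Fatou's lemma. Moreover,
$$|T(\mathbf 0)|\le|\theta|+f_\omega(T)^{1/2}+L(\mathbb E\|\mathbf X\|^2)^{1/2}.$$
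By the Arzelà–Ascoli theorem, the finite sublevel sets of $f_\omega$ are compact. It therefore suffices to satisfy the constraints for a finite set $\Omega$ of scenarios with $c_\omega<\infty$.

Let $\mathcal U\subset[0,\infty)^\Omega$ consist of the vectors $u$ such that some $L$-Lipschitz $T$ has $f_\omega(T)\le u_\omega$ for all $\omega\in\Omega$. This set is nonempty by hypothesis. It is convex, closed, and stable under increasing coordinates.

If $c\notin\mathcal U$, strict separation gives $q\ge0$ with $\langle q,c\rangle<\inf_{u\in\mathcal U}\langle q,u\rangle$. The inequality persists after a small positive number is added to every weight. This contradicts the hypothesis. ∎

## Appendix B: Proof of Theorem 1

Put
$$\mu=1-\rho,\quad\mu_0=(1-\gamma)\mu,\quad\mu_1=(1-\gamma/2)\mu,\quad\lambda=\mu_1-\alpha\mu_0,\quad c=\frac1{2\mu_0(1-2\alpha)} .$$
Direct calculation gives
$$\lambda=\frac\mu2+\frac1{4c}. \tag{9}$$
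Let $H=\rho h+\frac\mu2|\cdot|^2$. For every dataset $\mathbf x$ and every $t\in\mathcal K$, define
$$\Gamma(\mathbf x,t)=\sup_{v\in\mathcal K-t}\Big\{\tau(\mathbf xv)-H(t+v)+H(t)+\frac{\mu_1}2|v|^2\Big\}\in[0,\infty).$$

*Construction.* Take two pairs $(\mathbf x,t)$ and $(\mathbf x',t')$, with values $\Gamma$ and $\Gamma'$. Set $v=t'-t$ and $\Delta=\mathbf x'-\mathbf x$. Evaluate the first supremum at $v$ and the second at $-v$, and add. Since $\tau$ is odd, Lemma 1 gives
$$\mu_1|v|^2\le\tau(\mathbf x'v)-\tau(\mathbf xv)+\Gamma+\Gamma'\le\langle\bar\Delta,v\rangle+\kappa\sqrt N\,\|\tilde\Delta\|\,|v|+\Gamma+\Gamma' .$$
We have $\kappa^2N=2\alpha/(1-2\alpha)=4\alpha\mu_0c$. The term containing $\kappa$ is therefore at most $\alpha\mu_0|v|^2+c\|\tilde\Delta\|^2$, and
$$\lambda|v|^2\le\langle\bar\Delta,v\rangle+c\|\tilde\Delta\|^2+\Gamma+\Gamma' .$$
Equivalently,
$$|2\lambda v-\bar\Delta|^2\le|\bar\Delta|^2+4\lambda c\|\tilde\Delta\|^2+4\lambda\Gamma+4\lambda\Gamma' .$$

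Apply Lemma 2 to all triples $\big(\mathbf x,\ 2\lambda t-\bar x,\ \sqrt{4\lambda\Gamma(\mathbf x,t)}\big)$, with $\|\Delta\|_E^2=|\bar\Delta|^2+4\lambda c\|\tilde\Delta\|^2$. Let $U$ be the resulting map, and define
$$T(\mathbf x)=\frac{U(\mathbf x)+\bar x}{2\lambda}.$$
Expanding the squares in the two conclusions of Lemma 2 gives, for all $\mathbf x,\mathbf x'$ and $t\in\mathcal K$,
$$\lambda|T(\mathbf x')-T(\mathbf x)|^2\le\langle\bar\Delta,T(\mathbf x')-T(\mathbf x)\rangle+c\|\tilde\Delta\|^2, \tag{10}$$
$$\lambda|T(\mathbf x')-t|^2\le\langle\bar\Delta,T(\mathbf x')-t\rangle+c\|\tilde\Delta\|^2+\Gamma(\mathbf x,t). \tag{11}$$

*The AIF bound.* Use $\langle\bar\Delta,w\rangle\le c|\bar\Delta|^2+|w|^2/(4c)$ in (10). By (9),
$$|T(\mathbf x')-T(\mathbf x)|^2\le\frac{2c}\mu\|\Delta\|^2=\frac{(L^*)^2}{1-\gamma}\|\Delta\|^2 .$$

*The error bound.* Given $\mathbf x'\in\mathcal C_j(\mathbf 1\theta^\top+\mathbf z)$, apply (11) with the shifted dataset $\mathbf x=\mathbf x'+\mu\mathbf 1(t-\theta)^\top$. Then $\tilde\Delta=0$ and $\bar\Delta=-\mu(t-\theta)$. Since $\lambda\ge\mu/2$,
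$$\frac\mu2\big(|T(\mathbf x')-\theta|^2-|t-\theta|^2\big)=\frac\mu2|T(\mathbf x')-t|^2+\mu\langle t-\theta,T(\mathbf x')-t\rangle\le\Gamma(\mathbf x,t).$$
By Lemma 1,
$$\tau(\mathbf xv)\le\langle\rho\theta+\bar z+\mu t,v\rangle+\psi_j(\mathbf zv).$$
Also,
$$H(t+v)-H(t)=\rho h(t+v)-\rho h(t)+\mu\langle t,v\rangle+\frac\mu2|v|^2 .$$
Because $(\mu-\mu_1)/2=\gamma\mu/4$, these two relations give $\Gamma(\mathbf x,t)\le\Lambda_j(\mathbf z,\theta,t)$. This proves (5). ∎

## Appendix C: Proof of Theorem 2

Fix a finite prior $\pi$, and apply Theorem 1 with the $h$ and $\mathcal K$ of Section III-B. The resulting estimator $T_\pi$ is $L$-Lipschitz.

Fix $\theta$ and $j$. Let $W\sim\mathcal N(0,I_d)$ be independent of $\mathbf Z$, and set
$$\xi=\frac{\bar Z+\kappa W}\rho,\qquad Y=\theta+\xi,\qquad t=\mathbb E[m(Y)\mid\bar Z]\in\mathcal K .$$
The covariance of $\xi$ is $I/(\rho^2M)=I/n$. By Jensen's inequality, $\mathbb E|t-\theta|^2\le B(\theta)$.

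The process $\psi_j(\mathbf Zv)=\psi_j(\tilde{\mathbf Z}v)$ is independent of $\bar Z$. Apply Lemma 3 conditionally on $\bar Z$, with $\nu=\gamma(1-\rho)/4$. The linear term becomes $\langle\rho\theta+\bar Z+\kappa W,v\rangle=\rho\langle Y,v\rangle$. By (3) and Lemma 1,
$$\mathbb E\Lambda_j(\mathbf Z,\theta,t)\le\rho\,\mathbb E\big[\langle Y,m(Y)-t\rangle-h(m(Y))+h(t)\big]+\frac{b_j^2+\kappa^2}{\gamma(1-\rho)}. \tag{12}$$

Convexity gives $\mathbb Eh(t)\le\mathbb Eh(m(Y))$. Next, $Y-\mathbb E[Y\mid\bar Z]=\kappa W/\rho$, and Gaussian regression gives $\mathbb E[\kappa W/\rho\mid\xi]=\kappa^2M\xi=2\alpha\xi$. Therefore
$$\mathbb E\langle Y,m(Y)-t\rangle=\mathbb E\langle\kappa W/\rho,m(Y)\rangle=2\alpha D(\theta).$$
Substituting in (5), we obtain
$$R^2(T_\pi,\theta,j,0)\le B(\theta)+\frac{4\alpha\rho}{1-\rho}D(\theta)+\frac{2(b_j^2+\kappa^2)}{\gamma(1-\rho)^2}. \tag{13}$$

Now take finitely many scenarios $(\theta,j)$ with positive weights summing to one. Let $\pi$ be the marginal law of $\theta$. Averaging (13) and using (4) gives the corresponding weighted average of (6). Lemma 4 completes the proof. ∎

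## Appendix D: Proof of Theorem 3

Let $a=\sqrt{2\log\ell}+(\log\ell)^{1/4}$ and $A=a/\sqrt n$. Split the coordinates into $N$ blocks of length $\ell$. Let $\Theta$ consist of the vectors that have exactly one nonzero entry, equal to $A$, in each block. In each block, the reference estimator puts $A$ at the largest coordinate of its sample mean and zero elsewhere.

For $W\sim\mathcal N(0,I_\ell)$, let $Q=\max_{i\ge2}W_i-W_1$. The Gaussian maximum has mean $(1+o(1))\sqrt{2\log\ell}$, this mean is at most $\sqrt{2\log\ell}$, and its variance is at most one. Hence
$$p:=\mathbb P(Q\ge a)\to0,\qquad\omega:=\big(\mathbb E(Q/a-1)^2\big)^{1/2}\to0 .$$
Put $d_0=A\sqrt{2N}\ge a$. On $\Theta$ we have $r(\theta)=d_0\sqrt p$.

Let $\theta$ be uniform on $\Theta$. Call rows $k+1,\dots,N-k$ the *middle rows*. In each part we construct a pair $(\theta',\mathbf X')$ with the same law as $(\theta,\mathbf X)$. We then form two corrupted datasets:

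* $\mathbf x$ is $\mathbf X$ with its last $k$ rows taken from $\mathbf X'$;
* $\mathbf x'$ is $\mathbf X'$ with its first $k$ rows taken from $\mathbf X$.

These datasets agree outside the middle rows.

*Part 1.* In one block, the mean of the middle rows is $y=Ae_J+W/\sqrt M$. Here $J$ is uniform and $W$ is an independent standard Gaussian vector. Let $J'=\arg\max_{i\ne J}W_i$, and let $W'$ be $W$ with coordinates $J$ and $J'$ exchanged.

The map $(J,W)\mapsto(J',W')$ preserves the joint law. Indeed, it maps the event $\{J=i,J'=i'\}$ onto the event $\{J=i',J'=i\}$ by a coordinate permutation.

Do this in every block, and let the indices $J'$ define $\theta'$. In each block put $y'=Ae_{J'}+W'/\sqrt M$. Obtain the middle rows of $\mathbf X'$ by adding $y'-y$ to those of $\mathbf X$. Let the other rows of $\mathbf X'$ be $\theta'+Z_i$. Centered Gaussian rows are independent of their mean, so $(\theta',\mathbf X')$ has the required law. Moreover, $|\theta-\theta'|=d_0$.

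In block $b$ we have $|y-y'|^2=2(A-Q_b/\sqrt M)^2$, where $Q_b=W_{J'}-W_J$ has the law of $Q$. Therefore
$$\|\mathbf x-\mathbf x'\|^2=\frac{d_0^2}N\sum_{b=1}^N\Big(\sqrt{1-2\alpha}-\sqrt\beta\,\frac{Q_b}a\Big)^2 .$$
By the triangle inequality and Markov's inequality, with probability at least $1-\omega$,
$$\|\mathbf x-\mathbf x'\|\le2\eta,\qquad\text{where }\ \eta=\frac{d_0}2\big(\sqrt{1-2\alpha}-\sqrt\beta+\sqrt\omega\big).$$

On this event the attacker can produce $(\mathbf x+\mathbf x')/2$ from either clean dataset. The two errors of $T$ at this dataset sum to at least $d_0$. Taking $L^2$ norms and using (7) gives
$$(1-\sqrt\omega)\,d_0\le2C(d_0\sqrt p+1)+2L\eta .$$
Divide by $d_0$ and take $\zeta_\ell=\max\{\sqrt\omega,\ 2\sqrt p+2/a\}$.

*Part 2.* Draw the middle rows from their marginal law, and use them in both $\mathbf X$ and $\mathbf X'$. Draw $\theta$ and $\theta'$ independently from the posterior given these rows. Generate the remaining rows of the two datasets from $\theta$ and $\theta'$ respectively. Now $\mathbf x=\mathbf x'$.

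In each block, the probability that two posterior draws agree is at most the expected largest posterior probability. This is the success probability of choosing the largest coordinate of $y$, namely
$$p'=\mathbb P\big(Q<a\sqrt{M/n}\big).$$
Since $M<n$ and $Q/a\to1$ in probability, $p'\to0$. We have $\mathbb E|\theta-\theta'|^2\ge(1-p')d_0^2$, so the proposed guarantee would imply
$$\sqrt{1-p'}\le2C(\sqrt p+1/a).$$
This fails for large $\ell$. ∎

## Appendix E: Proof of Theorem 4

We assign one target to lightly corrupted data and another to heavily corrupted data, and join them with Lemma 2.

Fix $\delta_1>0$ with $(1+\delta_1)^4\le1+\delta$. Choose $\rho_1\in(\rho,1)$ close enough to $\rho$ that $\mu=1-\rho_1$ satisfies
$$\mu L>\max\{\sqrt2,(1-2\alpha)^{-1/2}\},\qquad2(\rho_1-\rho)/\mu\le\delta_1 .$$
The hypothesis on $L$ makes this possible. Next choose $0<\alpha_0\le\min\{\alpha/2,1/18\}$ so small that, with $s_1^2=\rho^2+128\alpha_0/(1-2\alpha_0)$,
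$$\frac{2\alpha}{\alpha-\alpha_0}<\mu^2L^2,\qquad s_1<\rho_1,\qquad\frac{s_1-\rho}{\rho_1-s_1}\le\delta_1^2 .$$
Let $k_0=\lfloor\alpha_0N\rfloor$. All constants $C,C_1,C_2$ below depend only on $\alpha,\beta,\delta,L$. Fix a finite prior $\pi$, and put $w(\theta)=B(\theta)+\delta_1D(\theta)$.

*Step 1: a regularized Bayes rule.* Let $G=(\rho_1h+\frac\mu2|\cdot|^2)^*$ and $F=\nabla G$. The map $F$ is monotone and $1/\mu$-Lipschitz. It takes values in $\mathcal K$ and satisfies $(y-\mu F(y))/\rho_1\in\partial h(F(y))$.

For $\xi\sim\mathcal N(0,I/n)$, put $u_s=F(\theta+s\xi)-\theta$ and $u=m(\theta+\xi)-\theta$. Since $\theta+\xi\in\partial h(m(\theta+\xi))$, monotonicity of $\partial h$ gives
$$\langle(\rho_1-s)\xi+\mu u_s,\ u-u_s\rangle\ge0 .$$
Using $2\langle u_s,u-u_s\rangle\le|u|^2-|u_s|^2$, we obtain
$$\mathbb E|u_s|^2+\frac{2(\rho_1-s)}\mu\,\mathbb E\langle\xi,u_s\rangle\le w(\theta)\qquad(\rho\le s\le\rho_1).$$
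Both terms on the left are nonnegative, and $\frac d{ds}\mathbb EG(\theta+s\xi)=\mathbb E\langle\xi,u_s\rangle$. Hence, for $\rho\le s\le s_1$,
$$\mathbb E|u_\rho|^2\le w(\theta),\qquad\mathbb EG(\theta+s\xi)-\mathbb EG(\theta+\rho\xi)\le\frac\mu2\delta_1^2w(\theta). \tag{14}$$

Define $G_1(y)=\mathbb EG(y+\kappa W)$ for standard Gaussian $W$, and let $t(\mathbf X)=\nabla G_1(\bar X)$. Since $\bar X+\kappa W$ has the law of $\theta+\rho\xi$, Jensen's inequality gives $\mathbb E|t(\mathbf X)-\theta|^2\le w(\theta)$.

*Step 2: two lightly corrupted datasets.* In this step, $\tau$ and $\psi_j$ use $k_0$ in place of $k$, and $\kappa_0^2=1/(N-2k_0)-1/N$. If $k_0=0$, then $\psi_0=0$.

The conjugate $H_1=G_1^*$ is $\mu$-strongly convex, and its domain lies in $\mathcal K$. With $t=t(\mathbf X)$, define
$$P_{\mathbf X}(v)=H_1(t+v)-H_1(t)-\langle\bar X,v\rangle\ge\frac\mu2|v|^2,$$
$$\Gamma_j(\mathbf X)=\sup_v\Big\{\psi_j(\mathbf Xv)-\frac\mu{16}|v|^2-\frac18P_{\mathbf X}(v)\Big\}\ge0 .$$
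For $j\le k_0$ and $\mathbf x\in\mathcal C_j(\mathbf X)$, Lemma 1 gives
$$\tau(\mathbf xv)\le H_1(t+v)-H_1(t)-\frac{3\mu}8|v|^2+\Gamma_j(\mathbf X).$$
Let also $\mathbf x'\in\mathcal C_{j'}(\mathbf X')$ with $j'\le k_0$, and put $v=t(\mathbf X')-t(\mathbf X)$. Adding the two inequalities, at $v$ and $-v$, gives
$$\frac{3\mu}4|v|^2\le\frac{\|\mathbf x-\mathbf x'\|\,|v|}{\sqrt{1-2\alpha_0}}+\Gamma_j(\mathbf X)+\Gamma_{j'}(\mathbf X').$$
Since $4/(3\sqrt{1-2\alpha_0})\le\sqrt2<\mu L$, it follows that
$$|t(\mathbf X)-t(\mathbf X')|^2\le L^2\|\mathbf x-\mathbf x'\|^2+\frac8{3\mu}\big(\Gamma_j(\mathbf X)+\Gamma_{j'}(\mathbf X')\big). \tag{15}$$

Apply Lemma 3 conditionally on $\bar X$, and then Lemma 1. When $k_0\ge1$ we have $N/k_0\le2/\alpha_0$. Thus, in all cases,
$$\mathbb E\Gamma_j(\mathbf X)\le\frac18\mathbb E\big[G_1(\bar X+8\kappa_0W)-G_1(\bar X)\big]+C(\epsilon^2+1/N).$$
The expectation on the right is the difference in (14) at $s^2=\rho^2+64n\kappa_0^2\le s_1^2$. Consequently,
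$$\frac8{3\mu}\mathbb E\Gamma_j(\mathbf X)\le\delta_1^2w(\theta)+C(\epsilon^2+1/N). \tag{16}$$

*Step 3: bounds over subsets.* Put
$$M_1=N-k-k_0>M,\qquad\kappa_1^2=\frac1{M_1}-\frac1N,\qquad\kappa_2^2=\frac1M-\frac1{M_1},\qquad\chi=\frac{\kappa_1}{\kappa_2}.$$
Then $\kappa_1^2+\kappa_2^2=\kappa^2$, and
$$(1+\chi^2)\frac N{M_1}=\frac{2k}{k-k_0}\le\frac{2\alpha}{\alpha-\alpha_0}\le4. \tag{17}$$
Define
$$F_2(y)=\mathbb EF(y+\kappa_2W),\qquad\mathrm{sd}(y)=\big(\mathbb E|F(y+\kappa_2W)-F_2(y)|^2\big)^{1/2}.$$
The map $\Phi=(F_2,\mathrm{sd})$ into $\mathbb R^{d+1}$ is $1/\mu$-Lipschitz, because
$$|\Phi(y)-\Phi(y')|^2\le\mathbb E|F(y+\kappa_2W)-F(y'+\kappa_2W)|^2 .$$
Write $\bar X_I$ for the mean of the rows in $I$, and set
$$A(\theta,\mathbf X)=\max\Big\{\max_{|I|=M}|F(\bar X_I)-\theta|,\ \max_{|I|=M_1}|\Phi(\bar X_I)-(\theta,0)|\Big\},$$
$$Q(\mathbf X)=\max_{|I|=M_1}\big\{|F_2(\bar X_I)-t(\mathbf X)|-\chi\,\mathrm{sd}(\bar X_I)\big\}.$$
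Each term in $A$ has second moment $\mathbb E|u_\rho|^2\le w(\theta)$.

Consider a term in $Q$. Given $\bar X$, the vector $\bar X_I$ has law $\mathcal N(\bar X,\kappa_1^2I)$, and $F_2(\bar X_I)$ has mean $t(\mathbf X)$. Integration by parts gives $\kappa_2\nabla F_2(y)=\mathbb E[F(y+\kappa_2W)W^\top]$. By Bessel's inequality, its Frobenius norm is at most $\mathrm{sd}(y)$. The Poincaré inequality now yields
$$\mathbb E|F_2(\bar X_I)-t(\mathbf X)|^2\le\chi^2\,\mathbb E\,\mathrm{sd}(\bar X_I)^2\le\chi^2\big((\mathbb E\,\mathrm{sd}(\bar X_I))^2+C/N\big).$$
So each term in $Q$ has mean at most $C$.

Each of $A$ and $Q$ is a maximum of at most $2^N$ functions that are $C/\sqrt N$-Lipschitz in the entries of $\mathbf Z$. Gaussian concentration and a union bound give a constant $C_1$ such that
$$\mathbb P(Q>C_1+z)\le e^{-Nz^2/C},\qquad\mathbb P\big(A>\sqrt{w(\theta)}+C_1+z\big)\le e^{-Nz^2/C}\qquad(z\ge0).$$
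In particular,
$$\mathbb E(Q-C_1)_+^2\le C/N,\qquad\mathbb EA^2\le C(w(\theta)+1). \tag{18}$$

*Step 4: pairs with a heavily corrupted dataset.* Let $\mathbf x'\in\mathcal C_k(\mathbf X')$. If $\mathbf x\in\mathcal C_k(\mathbf X)$, there is a set $I$ of $M$ rows unchanged in both datasets. For this set, $|\bar X_I-\bar X'_I|\le\sqrt{N/M}\,\|\mathbf x-\mathbf x'\|$. Hence, for all $\theta,\theta'$,
$$|\theta-\theta'|\le\frac{\|\mathbf x-\mathbf x'\|}{\mu\sqrt{1-2\alpha}}+A(\theta,\mathbf X)+A(\theta',\mathbf X'). \tag{19}$$
If $\mathbf x\in\mathcal C_{k_0}(\mathbf X)$, there is such a set with $M_1$ rows. The Cauchy–Schwarz inequality and (17) give
$$
\begin{aligned}
|t(\mathbf X)-\theta'|&\le Q(\mathbf X)+\chi\,\mathrm{sd}(\bar X_I)+|F_2(\bar X_I)-\theta'|\\
&\le Q(\mathbf X)+\sqrt{1+\chi^2}\,|\Phi(\bar X_I)-(\theta',0)|\\
&\le\frac1\mu\sqrt{\frac{2\alpha}{\alpha-\alpha_0}}\,\|\mathbf x-\mathbf x'\|+Q(\mathbf X)+2A(\theta',\mathbf X').
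\end{aligned}\tag{20}
$$
In both (19) and (20), the coefficient of $\|\mathbf x-\mathbf x'\|$ is strictly less than $L$.

*Step 5: extension.* Inequalities (15), (19) and (20) hold for all matrices $\mathbf X,\mathbf X'$. Form two families of triples, each consisting of a dataset, a target and a slack.

* For every $\mathbf X$, $j\le k_0$ and $\mathbf x\in\mathcal C_j(\mathbf X)$, use target $t(\mathbf X)$ and squared slack $\frac8{3\mu}\Gamma_j(\mathbf X)+C(Q(\mathbf X)-C_1)_+^2$.
* For every $\theta$, $\mathbf X$ and $\mathbf x\in\mathcal C_k(\mathbf X)$, use target $\theta$ and squared slack $C(1+A(\theta,\mathbf X)^2)$.

For $0\le L'<L$, we have $(L'y+z)^2\le L^2y^2+z^2/(1-L'^2/L^2)$. Thus, for $C$ large enough, the three inequalities verify the hypothesis of Lemma 2 with the norm $L\|\cdot\|$. We obtain an $L$-Lipschitz estimator $T_\pi$ that lies within the assigned slack of every target.

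By (16), (18) and the bound on $\mathbb E|t(\mathbf X)-\theta|^2$,
$$R^2(T_\pi,\theta,j,0)\le\begin{cases}(1+\delta_1)^3w(\theta)+C(\epsilon^2+1/N),&j\le k_0,\\ C_2(w(\theta)+1),&k_0<j\le k.\end{cases}$$

The constant $C_2$ does not depend on $\pi$. Given finitely many weighted scenarios, multiply the weights of those with $j>k_0$ by $C_2$. Let $\pi$ be the normalized $\theta$-marginal of the new weights. By (4), $\mathbb E_\pi w\le(1+\delta_1)\mathbb E_\pi r^2$. Lemma 4 therefore applies with
$$c_{(\theta,j)}=\begin{cases}(1+\delta)r^2(\theta)+C(\epsilon^2+1/N),&j\le k_0,\\ C_2(1+\delta)r^2(\theta)+C_2,&k_0<j\le k.\end{cases}$$
In the second case $\epsilon>\alpha_0$, so both bounds have the form stated in the theorem. ∎

## Appendix F: Proof of Theorem 5

Use $T_\pi$ and $Y$ from Appendix C, but take the deterministic point $t=\mathbb E\,m(Y)$, with $\theta$ fixed. Then $|t-\theta|^2\le B(\theta)$.

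The quantity $\psi_k(\mathbf zv)+\langle\bar z,v\rangle$ is the mean of the $M$ largest entries of $\mathbf zv$, so it is convex in $\mathbf z$. Hence $\Lambda_k(\mathbf z,\theta,t)$ is a finite convex function of $\mathbf z$, and
$$\mathbb E\Lambda_k(\mathbf Z',\theta,t)\le\mathbb E\Lambda_k(\mathbf Z,\theta,t).$$

The derivation of (12) uses only that $t\in\mathcal K$ is a function of $\bar Z$, so (12) still applies. Now $h(t)\le\mathbb Eh(m(Y))$ and $\mathbb E\langle Y,m(Y)-t\rangle=D(\theta)$. By (5), under every dominated noise law,
$$R^2(T_\pi,\theta,k,0)\le B(\theta)+\frac{2\rho}{1-\rho}D(\theta)+\frac{2(b_k^2+\kappa^2)}{\gamma(1-\rho)^2}.$$
Apply (4) and Lemma 4 as in Appendix C, with the noise law included in the scenario. ∎
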